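# OPERATOR VALUES IN THE TWO STEP ALGORITHM FOR MIXED VARIATIONAL INEQUALITIES ON CONVEX SETS: THE EXPONENT 1/4 + (1 + o(1))/d

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the operator values converge in the two-step algorithm of Kazmi, Khan and Shahza [8]. We treat a closed convex set with interior points in $\mathbb R^d$, a partially relaxed strongly mixed monotone operator, a skew-symmetric bifunction, no equilibrium term, and fixed admissible step sizes. We prove that the supremum of the exponents $\gamma$ for which the last-iterate error of the operator values is always $O(n^{-\gamma})$ equals
$$\frac14+\frac1d+O(d^{-3/2}).$$
The positive result is uniform over the class. The obstruction, constructed for $d\ge100$, is a single variational inequality on a half-space that does not depend on the number of iterations.

## 1. Introduction

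Cocoercivity is a classical condition under which projection methods for variational inequalities converge with a fixed step, see [2, 13]. Partially relaxed strong monotonicity plays the same role for methods based on the auxiliary principle, see [9, 12]. Kazmi *et al.* [8] used it to study a two-step algorithm for a set-valued mixed problem. Their Theorem 3.2 asserts, in finite dimension and without a rate, the convergence of the iterates $u_n$ and of the selections $y_n,z_n$ at which the operator $N$ is evaluated.

We ask how far this conclusion can be made quantitative. The iterates have no polynomial rate, and the selections need not converge (Remark 3.1). The values $N(y_n,z_n)$ do converge, to a limit that is the same for all solutions. In the language of forward-backward splitting they form the dual sequence [2, Theorem 26.14].

The closest rate results are due to Davis and Yin [6, 7]. For square-summable quantities of this kind in splitting methods, they obtain the exponent $1/2$ for the best iterate and $1/4$ for the last iterate, in any Hilbert space. For the Peaceman–Rachford method they note that it is unclear whether the former holds along the whole sequence [6, after Theorem 2.1]. Their argument gives the same two exponents for our algorithm. Recently, Beretta *et al.* [3] determined how the dimension affects the last iterate of the subgradient method, where it enters through a multiplicative factor.

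Here the dimension enters the exponent, and we find the correction to $1/4$ with its exact leading constant. There are two main steps.

The upper estimate rests on the fact that all time windows of a bounded nonexpansive orbit with a fixed point in $\mathbb R^d$ share, up to a controlled error, one set of $\lfloor d/2\rfloor$ frequencies. This is a quantitative counterpart of the almost periodicity of contraction semigroups found by Dafermos and Slemrod [5]. We use it repeatedly on a chain of time scales.

The lower estimate starts from slow rotations, which go back to Brézis and Lions [4]. Fast rotations are damped long before step $n$. We therefore build an operator that creates them from a slow rotation shortly before that step.

We work in the convex case of [8], without the equilibrium term. For the difficulties of such algorithms on nonconvex sets, see [1]. Our examples satisfy the hypotheses of [8, Theorem 3.2], so they also limit any rate for the general problem. We do not determine the exponent exactly for a given $d$.

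## 2. Preliminaries

Let $d\ge2$, and let $K\subset\mathbb R^d$ be closed and convex with nonempty interior. Let $A,B$ be set-valued mappings on $K$ with nonempty values in $\mathbb R^d$. Let $N:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ and $b:K\times K\to\mathbb R$. We identify $\mathbb C$ with $\mathbb R^2$.

**Definition 2.1.** (i) $N$ is *$\mu$-partially relaxed strongly mixed monotone* if
$$\langle N(y,z)-N(y',z'),\,w-v\rangle\ge-\mu\|w-u\|^2\tag{2.1}$$
for all $u,v,w\in K$, $(y,z)\in A(u)\times B(u)$ and $(y',z')\in A(v)\times B(v)$.

(ii) $b$ is *skew-symmetric* if $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$ on $K\times K$.

(iii) A mapping $G$ is *$\kappa$-cocoercive* if $\langle Gu-Gv,u-v\rangle\ge\kappa\|Gu-Gv\|^2$.

We use the following standard facts [2]. A 1-cocoercive mapping $G$ is 1-Lipschitz, and $I-hG$ is nonexpansive for $0\le h\le2$. A sum of $\kappa_i$-cocoercive mappings is $(\sum\kappa_i^{-1})^{-1}$-cocoercive. If $P$ is the projection onto a nonempty closed convex set, then $I-P$ is 1-cocoercive.

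The problem is to find $u\in K$, $y\in A(u)$ and $z\in B(u)$ such that
$$\langle N(y,z),v-u\rangle+b(v,u)-b(u,u)\ge0,\qquad\forall v\in K.\tag{2.2}$$
This is problem (2.1) of [8] with $F=0$ and $r=\infty$. Our standing assumption is:

**(H)** $N$ satisfies (2.1), $b$ is skew-symmetric, and (2.2) has a solution $u^*$.

After dividing $N$ and $b$ by $4\mu$, we may take $\mu=1/4$. The admissible steps $0<\rho,\beta<1/(2\mu)$ then become $\rho,\beta\in(0,2)$.

**A special case.** Let $b=0$, $N(y,z)=y$, $A(u)=\{Gu\}$ and $B(u)=\{0\}$, where $G$ is 1-cocoercive. Then (2.2) is the classical variational inequality. Condition (2.1) holds because $\|g\|^2+\langle g,w-u\rangle\ge-\frac14\|w-u\|^2$ for every $g$. The pseudomonotonicity hypothesis of [8] holds for $F=0$ and $r=\infty$ with any positive constant.

**Lemma 2.1.** *Under (2.1) with $\mu=1/4$, the set $N(A(u),B(u))$ is a single point $Gu$ for each $u\in K$, and $G$ is 1-cocoercive on $K$.*

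*Proof.* Let $u,v$ be interior points, with values $g,g'$, and let $p\in\mathbb R^d$. Divide $[v,u]$ into $k$ equal parts by points $u_i$, where $k$ is large, and choose a value at each point. Apply (2.1) to $(u_{i+1},u_i,u_{i+1}+p/k)$ and add. This gives
$$\langle g-g',u-v+p\rangle\ge-\tfrac14\|p\|^2.$$
Taking $p=-2(g-g')$ proves the claim in the interior. Hence $G$ extends continuously to $K$.

Now let $g$ be any value at $u\in K$. For an interior point $u'$, put $u_t=u+t(u'-u)$. Apply (2.1) to $(u,u_t,u_{2t})$ and to $(u_t,u,u_t)$, divide by $t$, and let $t\downarrow0$. We obtain $\langle g-Gu,u'-u\rangle=0$ for every such $u'$. Thus $g=Gu$. $\square$

**Lemma 2.2.** *For vectors $a_k$ and an integer $\tau\ge1$,*
$$\|a_n\|^2\le\frac2\tau\sum_{k=n}^{n+\tau-1}\|a_k\|^2+2\tau\sum_{k=n}^{n+\tau-1}\|a_{k+1}-a_k\|^2 .$$

*Proof.* Average $\|a_n\|^2\le2\|a_k\|^2+2\|a_k-a_n\|^2$ over $k$, and apply the Cauchy–Schwarz inequality to the last term. $\square$

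## 3. Main results

For $u\in K$ and $h>0$, call $u^+\in K$ an *$h$-step from $u$* if
$$\langle hGu+u^+-u,\,v-u^+\rangle+hb(v,u^+)-hb(u^+,u^+)\ge0,\qquad\forall v\in K.\tag{3.1}$$
By Lemma 2.1, the algorithm of [8] takes the following form, whichever selections are made.

**Iterative Algorithm 3.1.** Fix $\rho,\beta\in(0,2)$ and $u_0\in K$. For $n\ge0$, let $w_n$ be a $\beta$-step from $u_n$, and let $u_{n+1}$ be a $\rho$-step from $w_n$.

As in [8], we assume that these steps exist. If $b=0$, then $u^+=P_K(u-hGu)$. Note that $N(y_n,z_n)=Gu_n$.

Below, positive constants $c,C$, including implied constants, depend only on $d,\rho,\beta$ unless stated otherwise.

**Theorem 3.1.** *Under (H), every run of Iterative Algorithm 3.1 satisfies, for $n\ge1$,*
$$\|Gu_n-Gu^*\|+\|Gw_n-Gu^*\|\le C\|u_0-u^*\|\,n^{-\underline\gamma_d},\qquad
\underline\gamma_d=\frac14+\frac{1-1/d}{d+72\log d+56}.$$

**Theorem 3.2.** *Let $d\ge100$, $l=\lfloor\sqrt d\rfloor$ and $\rho,\beta\in(0,2)$. Let $K=\mathbb R^{d-1}\times(-\infty,0]$, $b=0$, and let $u_0$ lie in $H_0=\mathbb R^{d-1}\times\{0\}$. There is a 1-cocoercive $G:\mathbb R^d\to\mathbb R^d$, with a zero in $K$, such that*
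$$\limsup_{n\to\infty}n^\gamma\|Gu_n\|=\infty\quad\text{for every }\ \gamma>\overline\gamma_d=\frac14+\frac{1+13/l}{d-6l-2}.$$

Let $\gamma_d$ be the supremum of those $\gamma$ for which $\|Gu_n-Gu^*\|=O(n^{-\gamma})$ holds for every problem satisfying (H) in $\mathbb R^d$ and every run. Here the implied constant may depend on the problem and on $u_0$. The two theorems give:

**Corollary 3.1.** *For all $\rho,\beta\in(0,2)$, we have $\gamma_d=\frac14+\frac1d+O(d^{-3/2})$, with an absolute implied constant.*

We first prove Theorem 3.1. Put $x_k=u_k-u^*$ and
$$g_k=(Gu_k-Gu^*,\ Gw_k-Gu^*),\qquad E(k)=\|x_k\|^2,\qquad D_j(k)=\|x_{k+j}-x_k\|^2.$$

**Lemma 3.1.** *For all $j,k\ge0$,*
$$c\big(\|g_k\|^2+D_1(k)\big)\le E(k)-E(k+1),\qquad c\|g_{k+j}-g_k\|^2\le D_j(k)-D_j(k+1).\tag{3.2}$$

*Proof.* Consider $h$-steps from $u$ and $\tilde u$. Put $e=u-\tilde u$, $e^+=u^+-\tilde u^+$, $p=e-e^+$ and $g=Gu-G\tilde u$. Test each inequality (3.1) at the other new point and add. Skew symmetry gives $\langle p,e^+\rangle\ge h\langle g,e^+\rangle$. By cocoercivity,
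$$\|e\|^2-\|e^+\|^2\ge\|p\|^2-2h\langle g,p\rangle+2h\|g\|^2\ge c(\|p\|^2+\|g\|^2),$$
because $h<2$. Apply this for $h=\beta$ and then for $h=\rho$. For the first inequality in (3.2), use that $u^*$ is an $h$-step from itself. $\square$

The proof of Theorem 3.1 uses only (3.2). By homogeneity, we assume $\|x_0\|\le1$. The sequences $E$ and $D_j$ are nonincreasing, so $D_1(n)\le C/n$ and
$$\sum_{k\ge0}\|g_k\|^2\le C,\qquad\sum_{k\ge n}\|g_{k+1}-g_k\|^2\le C/n.\tag{3.3}$$
Put $\Gamma_j(k)=\langle x_k,x_{k+j}\rangle$. Since
$$2\Gamma_j(k)=E(k)+E(k+j)-D_j(k),\tag{3.4}$$
each sequence $\Gamma_j$ has total variation at most $3$.

For a finite interval $I$ of nonnegative integers, define on $\mathbb R/2\pi\mathbb Z$
$$X_I(\xi)=|I|^{-1/2}\sum_{k\in I}e^{-ik\xi}x_k,\qquad d\nu_I=\|X_I(\xi)\|^2\frac{d\xi}{2\pi}.$$
The measure $\nu_I$ is even and has mass at most $1$.

**Lemma 3.2.** *Let $m=\lfloor d/2\rfloor$ and $Q\ge1$. There is a set $\Omega=\{0,\pi,\pm\omega_1,\dots,\pm\omega_m\}$ such that, for every $I$,*
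$$\nu_I\{\xi:\operatorname{dist}(\xi,\Omega)>Q/|I|\}\le CQ^{-1/2}.$$

*Proof.* Fix two intervals $I,I'$. Extend the array $\langle x_k,x_{k'}\rangle$, $(k,k')\in I\times I'$, by zero to $\mathbb Z^2$. It has fewer than $|I|+|I'|$ nonzero diagonals. On each of them it is bounded by $1$ and has variation at most $5$. Shifting along the diagonals by $j\ge1$ and using Parseval's identity, we get
$$\iint|1-e^{ij(\xi-\xi')}|^2\,|X_{I'}(\xi')^*X_I(\xi)|^2\,\frac{d\xi\,d\xi'}{4\pi^2}\le10j\Big(\frac1{|I|}+\frac1{|I'|}\Big).\tag{3.5}$$

For an arc $U$, let $M_{I,U}=\int_UX_IX_I^*\,d\xi/2\pi$. This matrix is positive semidefinite and has trace $\nu_I(U)$. Suppose that arcs $U,U'$ are at distance at least $\lambda=Q/|I|+Q/|I'|$. On $U\times U'$, the mean of $|1-e^{ij(\xi-\xi')}|^2$ over $1\le j\le\lceil2\pi/\lambda\rceil$ is at least $1$. Averaging (3.5) therefore gives
$$\operatorname{tr}(M_{I,U}M_{I',U'})\le100/Q.\tag{3.6}$$

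Put $\vartheta=20d^2Q^{-1/2}$. Call a compact interval in $(0,\pi)$ *heavy* if, for some $I$, it is the closed $Q/|I|$-neighbourhood of a closed interval $U$ with $\nu_I(U)\ge\vartheta$.

Suppose that there are $m+1$ disjoint heavy intervals. With their reflections they give at least $d+1$ matrices satisfying (3.6) pairwise. Each has an eigenvalue at least $\vartheta/d$. By (3.6), the corresponding unit eigenvectors have pairwise inner products of modulus at most $1/(2d)$. Their Gram matrix is strictly diagonally dominant, which is impossible in $\mathbb C^d$.

It follows that some $m$ points $\omega_i$ meet all heavy intervals. Indeed, take the infimum of the right endpoints, discard the intervals containing it, and repeat. Each round lowers the largest size of a disjoint subfamily by at least one.

Now fix $I$. The exceptional set in the statement meets $[0,\pi]$ in at most $m+1$ open intervals. Each closed subinterval of these has measure less than $\vartheta$, since otherwise a heavy interval would miss $\Omega$. The exceptional set thus has measure at most $2(m+1)\vartheta$. $\square$

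Fix a large $n$, and put
$$L=\lceil4\log d\rceil,\qquad s=n^{-1/(d+18L+38)},\qquad p_0=2\lceil\sqrt n\rceil.$$
Apply Lemma 3.2 with $Q=s^{-8}$. A *return time* is a nonnegative multiple $p$ of $p_0$ with $\operatorname{dist}(p\omega_i,2\pi\mathbb Z)\le s$ for all $i$.

For $T\le n$, let $\varepsilon(T)$ be the maximum of $|\Gamma_j(k)-\Gamma_j(k')|$ over $j\ge0$ and $k,k',k+j,k'+j\in[n-T,n+T]$. Put
$$\phi(T)=1+s^{-2}\varepsilon(T).$$
This function is nondecreasing and is at most $3s^{-2}$. The next lemma improves that bound on shorter intervals.

**Lemma 3.3.** *Let $p>0$ be a return time, and let $T$ be an integer with $s^{-9}p\le T\le n/3$. Then*
$$D_p(n)-D_p(n+T)\le Cs^4\phi(3T),\qquad\phi(p)\le C\phi(3T)^{3/4}.$$

*Proof.* Write $\phi=\phi(3T)$. Let $\nu_-,\nu_+$ be the measures of the intervals $I_-=[n-3T,n-2T)$ and $I_+=(n+2T,n+3T]$. Their Fourier coefficients differ by at most $\varepsilon(3T)$. By Lemma 3.2 and because $p$ is even, $\operatorname{dist}(p\xi,2\pi\mathbb Z)\le2s$ outside a set of $\nu_\pm$-measure $O(s^4)$.

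Let $M=\lfloor1/s\rfloor$ and
$$\Theta(\theta)=\operatorname{dist}\Big(\theta,\frac{2\pi}M\mathbb Z\Big)^2=\frac{\pi^2}{3M^2}+\frac4{M^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos kM\theta.$$
The absolute values of these coefficients have sum $O(s^2)$. Hence the numbers $a_\pm=\int\Theta(p\xi)\,d\nu_\pm$ satisfy $a_\pm=O(s^2)$ and $a_+-a_-=O(s^4\phi)$.

For $j=1,2$, Parseval's identity and Taylor's formula give
$$\frac1T\sum_{k\in I_\pm}D_{jp}(k)=\int|1-e^{ijp\xi}|^2\,d\nu_\pm+O(p/T)=j^2a_\pm+O(s^4).$$
Since $D_{jp}$ is monotone,
$$D_{jp}(k)=j^2a_-+O(s^4\phi)\qquad(|k-n|\le2T,\ j=1,2).\tag{3.7}$$
This proves the first assertion.

It also shows that $\|x_{k+p}-x_k\|=O(s)$ and, for $n-2T\le k\le n+2T-p$,
$$\|x_{k+2p}-2x_{k+p}+x_k\|^2=2D_p(k)+2D_p(k+p)-D_{2p}(k)=O(s^4\phi).$$
By the product rule for second differences,
$$\Gamma_j(k+2p)-2\Gamma_j(k+p)+\Gamma_j(k)=O(s^2\phi^{1/2})\qquad(0\le j\le2p,\ |k-n|\le T).$$

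Let $R=\lceil\phi^{1/4}\rceil=O(s^{-1/2})$. For $n-p\le k\le n+2p$, summing the last estimate gives
$$\Gamma_j(k+Rp)-\Gamma_j(k)=R\big(\Gamma_j(k+p)-\Gamma_j(k)\big)+O(R^2s^2\phi^{1/2}).$$
The left side has modulus at most $s^2\phi$. Therefore $\Gamma_j(k+p)-\Gamma_j(k)=O(s^2\phi^{3/4})$.

By (3.4) and $E=\Gamma_0$, the sequences $E$ and $D_j$, $j\le2p$, decrease by $O(s^2\phi^{3/4})$ between $n-p$ and $n+p$. They are monotone, so this bounds their oscillation on that interval. Using (3.4) again, we get $\varepsilon(p)=O(s^2\phi^{3/4})$. $\square$

*Proof of Theorem 3.1.* Bounded values of $n$ are covered by (3.3), so let $n$ be large. Let $\mathcal N(T)$ count the return times in $[0,T)$. Put $W=3\lceil s^{-9}\rceil$ and $V=2^mW$. The standard counting arguments for Bohr sets [11, Section 4.4] give
$$\mathcal N(T)\ge cs^mT/p_0,\qquad\mathcal N(WT)\le V\mathcal N(T).\tag{3.8}$$
For the first, divide the torus into cubes of side at most $s$, and classify the multiples $p$ of $p_0$ in $[0,T)$ by the cube containing $(p\omega_i)_i$. For the second, divide $[0,WT)$ into $W$ equal intervals and $[-s,s]^m$ into $2^m$ cubes, and classify the return times accordingly. In both cases, subtracting the least element of a class from its elements produces return times in $[0,T)$.

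List the return times as $0=P_0<P_1<\cdots$, and put $t_i=P_{V^i}$. Since $\mathcal N(P_a)=a$, (3.8) gives
$$t_{i+1}\ge Wt_i,\qquad t_{L+2}\le C\sqrt n\,s^{-m-9(L+2)}\le Csn\le n.$$
Lemma 3.3, with $p=t_i$ and $T=Wt_i/3$, yields $\phi(t_i)\le C\phi(t_{i+1})^{3/4}$ for $1\le i\le L+1$. As $(3/4)^L\le1/d$, we conclude that
$$\phi(t_2)\le Cs^{-2/d}.$$

Let $p\in\{P_1,\dots,P_V\}$, $T=Wt_1/3$ and $\tau=\lceil s^2\sqrt n\rceil\le T$. By (3.2) and Lemma 3.3,
$$\sum_{k=n}^{n+\tau-1}\|g_{k+p}-g_k\|^2\le Cs^{4-2/d}.$$
Apply Lemma 2.2 to $g_{k+p}-g_k$ and use (3.3). This gives
$$\|g_{n+p}-g_n\|^2\le Cn^{-1/2}s^{2-2/d}.$$

Next apply Lemma 2.2 to $g_k$ on the disjoint intervals $[n+P_a,n+P_a+p_0)$. By (3.3),
$$\sum_{a=1}^V\|g_{n+P_a}\|^2\le Cn^{-1/2}.$$
Since $V\ge s^{-2}$, one term is at most $Cn^{-1/2}s^2$. Thus $\|g_n\|\le Cn^{-1/4}s^{1-1/d}$. Finally, $18L+38\le72\log d+56$. $\square$

We turn to Theorem 3.2. Put $h_k=\beta$ for even $k$ and $h_k=\rho$ for odd $k$. A *free orbit* of a mapping $G_0$ is a sequence with $v_{k+1}=v_k-h_kG_0v_k$. Thus $n$ iterations correspond to $2n$ steps. Asymptotic notation refers to $n\to\infty$, and the letters $y,z$ now denote coordinates.

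The first ingredient is a linear signal that comes close to its final value only at the end.

**Lemma 3.4.** *There is $c_0>0$ with the following property. Let $2\le m\le d$, let $n$ be large, and let $1/n\le\delta\le c_0n^{-1/2}$. Put $s=(n\delta)^{-1/(m+1)}$.*

*There are a 4-cocoercive linear mapping $\Lambda$ on $\mathbb R^{2m+1}$ with $\|\Lambda\|\le C\delta$, a free orbit with $1\le\|v_0\|\le8$, and a vector $a$ with $\|a\|\le4$, such that $e_k=1-\langle a,v_k\rangle$ satisfies, for $0\le k\le2n$,*
$$e_{2n}=0,\qquad|e_{k+1}-e_k|\le C\delta,\qquad e_k\ge-C\delta,\qquad e_k\ge cs^2\ \text{ if }k\le2n-2s/\delta.$$

*Proof.* Choose $\xi_1,\dots,\xi_m$ independently and uniformly in $[0,1]$, and let
$$\psi(t)=\frac1m\sum_{j=1}^m(1-\cos t\xi_j).$$
For $t,\sigma>0$, integration over periods gives $\mathbb E\,e^{-(1-\cos t\xi_1)/\sigma^2}\le C\sigma\max(1,1/t)$. Markov's inequality then yields
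$$\mathbb P\{\psi(t)\le\sigma^2\}\le\big(C_1\sigma\max(1,1/t)\big)^m,$$
with an absolute constant $C_1\ge1$.

Take $\sigma=s/(5C_1^2)$. The expected length of $\{t\in[s,s+s^{1-m}]:\psi(t)\le\sigma^2\}$ is at most $2s(5C_1)^{-m}<\sigma/2$. Fix a choice for which the length is less than $\sigma/2$. Since $\sqrt\psi$ is 1-Lipschitz,
$$\psi(t)>\sigma^2/4\qquad(s\le t\le s^{1-m}).\tag{3.9}$$

Near zero, the equation $(1-\rho\lambda)(1-\beta\lambda)=e^{-\zeta}$ has an analytic solution
$$\lambda(\zeta)=\frac\zeta{\rho+\beta}+O(|\zeta|^2).$$
Put $\zeta_0=2/n$ and $\zeta_j=1/n+i\delta\xi_j$. For small $c_0$ and large $n$, we have $\operatorname{Re}\lambda(\zeta_j)\ge4|\lambda(\zeta_j)|^2$. Let $\Lambda$ be diagonal on $\mathbb R\times\mathbb C^m$ with these entries. Take the orbit
$$v_{2(n-k)}=\big(e^{2k/n},\ m^{-1/2}e^{k\zeta_1},\dots,m^{-1/2}e^{k\zeta_m}\big)$$
and the vector $a=(-2,3m^{-1/2},\dots,3m^{-1/2})$.

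For $0\le k\le n$ and $\chi=e^{k/n}$,
$$e_{2(n-k)}=(2\chi-1)(\chi-1)+3\chi\psi(k\delta)\ge k/n+\psi(k\delta).$$
This vanishes at $k=0$. For $k\ge s/\delta$ it is at least $cs^2$: use (3.9) if $k\le s^2n$, and the term $k/n$ otherwise. A single step changes $e_k$ by $O(\delta)$. This is $o(s^2)$ because $s^2\ge n^{-1/3}$, so the odd indices are covered too. $\square$

From now on $d\ge100$, and
$$l=\lfloor\sqrt d\rfloor,\qquad m=\Big\lfloor\frac{d-6l-3}2\Big\rfloor,\qquad q=\big\lceil n^{1/(l(m+1))}\big\rceil,$$
$$\omega=q^{-2}n^{-1/2},\qquad\theta_k=\omega\sum_{j=k}^{2n-1}h_j.$$
Then $l\ge10$, $m\ge18$, and $q^l\asymp n^{1/(m+1)}\le n^{1/19}$. The second ingredient creates the frequencies $q^j\omega$ just before step $2n$.

**Lemma 3.5.** *For large $n$, there is a 2-cocoercive $G_1$ on $\mathbb R^{6l+1}$ with $G_1(0)=0$ and Lipschitz constant $O(q^l\omega)$, having a free orbit with $\|v_0\|\le9$ and the following property. For some vector $a_1$ with $\|a_1\|\le2$ and some $\alpha\in[cq^{-l-4},Cq^{-l-3}]$,*
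$$\langle a_1,v_k\rangle=\sum_{j=1}^l\alpha_{j,k}\cos(q^j\theta_k)+o(\alpha q^{-2})$$
*uniformly for $0\le k\le2n$, where $0\le\alpha_{j,k}\le\alpha$ and $\alpha_{j,2n}=\alpha(1-O(q^{-5}))$.*

*Proof.* Apply Lemma 3.4 with $2l-1$ in place of $m$ and with $\delta=q^{2l}/n$, so that $s=1/q$. We obtain $\Lambda,a,e_k$ and an orbit $\bar y_k$ in $\mathbb R^{4l-1}$. For a suitable $\eta=cq^{-2}$,
$$e_k\ge3\eta\quad\text{for }k\le2n-\tau,\qquad\tau=2nq^{-2l-1}.$$

On $\mathbb C^{l+1}$, with coordinates indexed by $0,\dots,l$, define
$$R_\theta z=(e^{iq^j\theta}z_j)_j,\qquad p=(1,-q^{-1},\dots,-q^{-l}),\qquad\lambda_j=\frac{iq^j\omega}{1+4iq^j\omega}.$$
Then $\operatorname{Re}\lambda_j=4|\lambda_j|^2$. For $0<h<2$,
$$|1-h\lambda_j|=1-O(q^{2j}\omega^2)\le1,\qquad\arg(1-h\lambda_j)=-hq^j\omega+O(q^{3j}\omega^3).\tag{3.10}$$
Define
$$\mathcal C=\{(y,z):\langle a,y\rangle+\langle R_\theta p,z\rangle\le2-\eta\ \text{ for all }\theta\},$$
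$$G_1(y,z)=\big(\Lambda y,(\lambda_jz_j)_j\big)+\delta(I-P_{\mathcal C})(y,z).$$
The set $\mathcal C$ is closed, convex, invariant under $R_\theta$, and contains $0$. So $G_1$ has the stated operator properties.

*A real model.* Let $\Delta_k=\operatorname{diag}(|1-h_k\lambda_j|)_j$. Starting from $y_0=\bar y_0$ and $\zeta_0=(1,0,\dots,0)$, define
$$\kappa_k=\frac{(\langle a,y_k\rangle+\langle p,\zeta_k\rangle-2+\eta)_+}{\|a\|^2+\|p\|^2},$$
$$y_{k+1}=y_k-h_k\Lambda y_k-h_k\delta\kappa_ka,\qquad\zeta_{k+1}=\Delta_k\zeta_k-h_k\delta\kappa_kp.$$
Put $S_k=\delta\sum_{j<k}h_j\kappa_j$. For $k\le2n$, nonexpansiveness and $n\omega^2=q^{-4}$ give
$$\|y_k-\bar y_k\|\le4S_k,\qquad\zeta_{k,0}=1+O(S_k+q^{-4}),\qquad0\le\zeta_{k,j}\le q^{-j}S_k\quad(j\ge1).$$
Thus the expression inside the positive part is $\eta-e_k+O(S_k+q^{-4})$.

As long as $S_k\le\eta q^{-1/2}$, it follows that $\kappa_k\le2\eta$, and that $\kappa_k=0$ for $k\le2n-\tau$. Consequently $S_{k+1}\le4\delta\eta(\tau+1)=O(\eta/q)$. By induction these bounds hold for all $k\le2n$.

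On the last $c\eta/\delta$ steps we have $e_k\le\eta/2$, and hence $\kappa_k\ge c\eta$. Therefore
$$cq^{-4}\le S:=S_{2n}\le Cq^{-3}.$$
The coordinates $\zeta_{k,j}$ with $j\ge1$ are nonzero only during the last $\tau+1$ steps. Since $\tau q^{2l}\omega^2=2q^{-5}$, (3.10) gives
$$\zeta_{2n,j}=q^{-j}S\,(1-O(q^{-5}))\qquad(j\ge1).\tag{3.11}$$

*The projection.* We claim that, for every $\theta$,
$$(I-P_{\mathcal C})(y_k,R_\theta\zeta_k)=\kappa_k(a,R_\theta p).\tag{3.12}$$
By invariance it suffices to take $\theta=0$. The vector $\zeta'=\zeta_k-\kappa_kp$ has $\zeta'_0=1-o(1)$ and $0\le\zeta'_j=o(q^{-j})$ for $j\ge1$. For integers $r$ we have $1-\cos r\varphi\le r^2(1-\cos\varphi)$. Hence
$$\langle p-R_\varphi p,\zeta'\rangle\ge(1-\cos\varphi)\Big(\zeta'_0-\sum_{j\ge1}q^j\zeta'_j\Big)\ge0\quad\text{for all }\varphi.$$
The point $(y_k-\kappa_ka,\zeta')$ is the projection of $(y_k,\zeta_k)$ onto the defining half-space of $\mathcal C$ with angle $0$. The last inequality shows that it lies in $\mathcal C$. This proves (3.12).

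*Comparison with the orbit.* Put $\tilde v_k=(y_k,R_{\theta_k}\zeta_k)$. By (3.10) and (3.12),
$$\|(I-h_kG_1)\tilde v_k-\tilde v_{k+1}\|=O(q^{3l}\omega^3+\delta\kappa_k\omega).$$
The steps are nonexpansive, so these errors add. The free orbit starting at $\tilde v_0$ therefore satisfies
$$\|v_k-\tilde v_k\|=O(q^{3l}n^{-1/2})=o(q^{-l-6}).$$
Now take
$$\langle a_1,(y,z)\rangle=\sum_{j=1}^lq^{j-l}\operatorname{Re}z_j,\qquad\alpha=q^{-l}S,\qquad\alpha_{j,k}=q^{j-l}\zeta_{k,j}.$$
The assertions follow from the bounds on $\zeta_{k,j}$ and from (3.11). $\square$

We now combine the two signals. Let $K$ and $H_0$ be as in Theorem 3.2. Let $\mathcal X$ be the set of 1-cocoercive mappings of $\mathbb R^d$ whose last component is nonpositive and which have a zero in the closed unit ball of $H_0$.

For $G\in\mathcal X$ and $b=0$, a run starting in $H_0$ stays there. It is a free orbit of the 1-cocoercive mapping $\widehat G=P_{H_0}G|_{H_0}$.

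**Lemma 3.6.** *Put $\gamma_0=\frac14+\frac{1+13/l}{2(m+1)}$. For large $n$, there are $G_n\in\mathcal X$ and $u_0\in H_0$ such that*
$$G_n(0)=0,\qquad1\le\|u_0\|\le C,\qquad\|\widehat G_nx\|\le Cn^{-2/5}\|x\|,\qquad\|G_nu_n\|\ge cn^{-\gamma_0}.$$

Note that $\gamma_0\le\overline\gamma_d$ and $\gamma_0<1/3$.

*Proof.* Apply Lemma 3.4 with the present $m$ and $\delta=c_0n^{-1/2}$. Then $s^2\asymp q^{-l}$. Take the direct sum of this operator with $G_1$, adding one zero coordinate if needed, to obtain a 2-cocoercive $G_0$ on $\mathbb R^{d-1}$. Combine the two orbits into an orbit $v_k$, and the two vectors into a vector $\bar a$, so that $\|\bar a\|\le5$.

Put $\eta=\alpha q^{-2}/2$ and
$$\bar e_k=1+l\alpha-\langle\bar a,v_k\rangle=e_k+\sum_{j=1}^l\big(\alpha-\alpha_{j,k}\cos q^j\theta_k\big)+o(\eta).$$
Here $e_k\ge-C\delta=-o(\eta)$, and each summand is nonnegative. Thus $\bar e_k\ge-o(\eta)$ for $k\le2n$, and $\bar e_{2n}=o(\eta)$.

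Suppose that $\bar e_k<3\eta$. Then $e_k$ and every summand are less than $4\eta$. Since $\eta=o(s^2)$, Lemma 3.4 forces $k>2n-2s/\delta$. In particular $0\le q\theta_k\le\pi$.

The bounds on the summands give $1-\cos q^j\theta_k<2q^{-2}$, so
$$\operatorname{dist}(q^j\theta_k,2\pi\mathbb Z)\le\pi/q\qquad(1\le j\le l).$$
By induction on $j$, we get $q^j\theta_k\le\pi/q$ for all $j\le l$. Hence $\theta_k\le\pi q^{-l-1}$. So $\bar e_k<3\eta$ holds for at most $J=\lceil Cq^{1-l}\sqrt n\rceil$ indices $k\le2n$.

Let $f(x)=\langle\bar a,x\rangle-1-l\alpha+2\eta$ and $\epsilon^2=1/(75J)$. Define
$$G_n(x,t)=(G_0x,0)+\tfrac14\big(\epsilon f(x)-t\big)_+(\epsilon\bar a,-1).$$
Both terms are 2-cocoercive, and $f(0)<0$. Thus $G_n\in\mathcal X$ and $G_n(0)=0$. The Lipschitz constant of $\widehat G_n$ is $O(q^ln^{-1/2})=O(n^{-2/5})$.

Starting at $u_0=(v_0,0)$, the successive steps $(x_k,0)$ satisfy
$$x_{k+1}=x_k-h_kG_0x_k-\tfrac14h_k\epsilon^2f(x_k)_+\bar a.$$
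We claim that $\|x_k-v_k\|\le\eta/10$ for $k\le2n$. While this holds, $|f(x_k)-(2\eta-\bar e_k)|\le\eta/2$. So $f(x_k)_+\le3\eta$, and $f(x_k)_+$ is nonzero at no more than $J$ steps. Each such step increases the distance by at most $7.5\,\epsilon^2\eta$, and the other steps do not increase it. The claim follows by induction.

In particular $f(x_{2n})\ge\eta$. The last component of $G_n$ then gives
$$\|G_nu_n\|\ge\frac{\epsilon\eta}4\ge cn^{-1/4}q^{-(l+13)/2}\ge cn^{-\gamma_0}.\qquad\square$$

It remains to remove the dependence of the operator on $n$. We use a category argument, a familiar device for nonexpansive mappings [10].

*Proof of Theorem 3.2.* With locally uniform convergence, $\mathcal X$ is a nonempty complete metrizable space. Fix $u_0\in H_0$, $\gamma>\overline\gamma_d$ and an integer $j\ge1$. The set
$$\mathcal U_{\gamma,j}=\{G\in\mathcal X:\|Gu_n\|>jn^{-\gamma}\text{ for some }n\ge j\}$$
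is open. It suffices to show that it is dense. Baire's theorem, applied to all $j$ and to a sequence $\gamma\downarrow\overline\gamma_d$, then gives the result.

Let $G\in\mathcal X$. After a small translation, we may assume that $G$ has a zero $\bar u$ in the open unit ball of $H_0$. Take $\sigma\in(0,1/2)$ so small that the closed ball $\mathcal B\subset H_0$ with centre $\bar u$ and radius $\sigma$ lies in the unit ball. Constants may now depend on $G,u_0,\sigma$.

The operator $G^{-1}+\sigma\partial\|\cdot\|$ is maximal monotone and 1-strongly monotone [2]. Its inverse $G^\sigma$ is therefore everywhere defined and 1-cocoercive. For each $u$, we have $G^\sigma u=G(u-\sigma e)$ with some $\|e\|\le1$. So $G^\sigma$ has nonpositive last component and is uniformly within $\sigma$ of $G$. It vanishes on $\mathcal B$, because $\mathcal B\subset\bar u+\sigma\,\partial\|\cdot\|(0)$. Put
$$G'=(1-2\sigma)G^\sigma+\sigma(I-P_{\mathcal B})P_{H_0}.$$

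By monotonicity, $\|\widehat{G'}x\|\ge\sigma\operatorname{dist}(x,\mathcal B)$ on $H_0$. Each step from $x$ decreases the squared distance to any point of $\mathcal B$ by at least $c\|\widehat{G'}x\|^2$, and has length at most $2\operatorname{dist}(x,\mathcal B)$. Hence the run of $G'$ from $u_0$ converges geometrically to a point $u_\infty\in\mathcal B$. Choose a ball $\mathcal B'\subset\mathcal B$ in $H_0$, of radius $\sigma/2$, with $u_\infty$ on its boundary.

Apply Lemma 3.6 with step sizes $\sigma\rho,\sigma\beta$. Choose a similarity $\Psi(u)=u'+\lambda Ou$ that sends $0$ to the centre $u'$ of $\mathcal B'$ and the initial point of that lemma to $u_\infty$. Here $O$ is orthogonal and fixes the last basis vector, and $\lambda\ge c$. Define
$$G''=G'+\sigma\lambda\,O\circ G_n\circ\Psi^{-1}.$$
This is a convex combination of three 1-cocoercive mappings. It vanishes at $u'$ and belongs to $\mathcal X$. As $\sigma\to0$, it tends to $G$ locally uniformly, and uniformly in $n$.

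The run of Lemma 3.6 never increases its distance from $0$. Its image under $\Psi$ thus stays in $\mathcal B'$, where $G'=0$. This image is therefore the run of $G''$ from $u_\infty$. At its $n$-th iterate, $\|G''\|\ge cn^{-\gamma_0}$.

Now let $n_0=\lceil C\log n\rceil$ with $C$ large. The run of $G'$ from $u_0$ is within $n^{-2/5}$ of $u_\infty$ at iteration $n_0$. Along this bounded run, $\widehat{G''}-\widehat{G'}=O(n^{-2/5})$. By nonexpansiveness, the run $u''_k$ of $G''$ from $u_0$ satisfies
$$\|u''_{n_0}-u_\infty\|\le Cn^{-2/5}\log n.$$
The distance between the two runs of $G''$ cannot increase afterwards, and $G''$ is 1-Lipschitz. Hence
$$\|G''u''_{n_0+n}\|\ge cn^{-\gamma_0}-Cn^{-2/5}\log n>j(n_0+n)^{-\gamma}$$
for large $n$, because $\gamma_0<\min(\gamma,1/3)$. Thus $G''\in\mathcal U_{\gamma,j}$, and this set is dense. $\square$

**Remark 3.1.** (1) No polynomial rate holds for the iterates themselves. For $K=\mathbb R$, $b=0$ and $Gu=\operatorname{sgn}(u)e^{-1/|u|}$, a run from a small $u_0>0$ decays only logarithmically.

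(2) The convergence of the selections asserted in [8, Theorem 3.2] can fail. Take $K=\mathbb R$, $b=0$, $N(y,z)=y$, $A(u)=\{u\}$ and $\rho=\beta=1/2$, with $u_n=4^{-n}$. Let $B(u)=[0,1+\varphi(u)]$, where $\varphi\ge0$ is continuous and $\varphi(u_n)$ equals $1/(n+1)$ for even $n$ and $0$ for odd $n$. The Hausdorff distances between successive sets $B(u_n)$ are not summable. The selection rule of [8] therefore allows $z_n$ to cross $[0,1]$ infinitely often.

(3) The proof of Lemma 3.1 also applies to forward-backward splitting with an arbitrary maximal monotone operator in the backward step. Taking $\rho=\beta$ and using the normal cone of $K$ for the lower bound, we see that Corollary 3.1 holds for the dual sequence of that method with any constant admissible step.
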